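# Sharp Efficiency Bounds for Rank Tests in Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank tests are a standard alternative to two-stage least squares (2SLS) in randomized experiments with noncompliance. The binomial likelihood ratio test of Lee, Bhattacharya, Qin and Small is a rank test that uses the treatment received, but its limit, apart from trimming, is the Anderson–Darling test, which does not. We determine how far such tests can be improved. Our criterion is the smallest Pitman efficiency relative to 2SLS against additive effects, over populations with complier proportion $\phi$, outcome densities of finite variance, and a smooth complier density. For the Anderson–Darling test, this efficiency is asymptotic to an explicit constant times $\phi/\log(1/\phi)$ as $\phi\to0$. For the best rank test that ignores the treatment received, its exact order is $1/\sqrt{\log(1/\phi)}$. Using the treatment received removes the loss altogether. We construct a rank test, valid in finite samples, whose efficiency is at least one at every such population and for every $\phi$. Its scores solve a differential equation determined by the estimated distribution of the compliers' ranks. No valid test has a larger worst-case efficiency.

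## 1 Introduction

When subjects can be encouraged to take a treatment but cannot be made to take it, the randomized encouragement serves as an instrumental variable (IV). Under monotonicity and the exclusion restriction, it identifies the effect of the treatment on the compliers (Angrist et al., 1996), and indeed both of their potential outcome distributions (Imbens and Rubin, 1997; Abadie, 2002). The hypothesis of no effect is usually tested by two-stage least squares (2SLS). It can also be tested with ranks (Rosenbaum, 1996; Imbens and Rosenbaum, 2005), which resist outliers and do not depend on the scale of the outcome.

The usual rank tests are intention-to-treat (ITT) tests: they compare the two arms and disregard the treatment received. Following Rubin (1998), Lee et al. (2016) argued that this wastes power. They introduced the *binomial likelihood ratio test* (BLRT), a rank test that models the compliance classes, and reported gains in simulations with weak instruments. They also showed that it is asymptotically equivalent to a trimmed Anderson–Darling test, which is an ITT test. This leaves open how much a rank test can gain from compliance information to first order.

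With full compliance there is a classical benchmark. Against shifts, the efficiency of the Wilcoxon test relative to the $t$-test is at least $0.864$ (Hodges and Lehmann, 1956), and that of the normal scores test is at least one (Chernoff and Savage, 1958). Ghosh et al. (2021) give a design-based version of the first bound. Andrews and Soares (2007) and Andrews and Marmer (2008) carry such comparisons over to IV regression with a linear first stage. There a local effect shifts the entire outcome distribution. With a binary treatment it shifts only the compliers, who may lie anywhere in that distribution.

In this paper, we find what becomes of these bounds when the proportion of compliers is $\phi$. We consider local additive effects, and take the worst case over all populations whose outcomes have densities and finite variance, and whose complier density has finite Fisher information. The results are as follows, with the first three rows describing small $\phi$.

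| Test | Worst-case efficiency relative to 2SLS | Result |
|---|---|---|
| Any fixed monotone scores | $O(\phi^2)$ | Proposition 1 |
| Anderson–Darling | $\sim\text{constant}\times\phi/\log(1/\phi)$ | Theorem 1 |
| Best ITT rank test | $\asymp1/\sqrt{\log(1/\phi)}$ | Theorem 2 |
| Best rank test using the treatment received | exactly $1$, for every $\phi$ | Theorems 3 and 4 |

Thus a rank test can have a worst-case efficiency bounded away from zero uniformly in $\phi$, but only by using compliance information. The limit of the BLRT can be improved by a factor of order $\phi^{-1}\log(1/\phi)$ in this criterion, and by no more.

Three earlier ideas enter the proofs. The inequality in Theorem 3 adapts the proof of the Chernoff–Savage bound by Gastwirth and Wolff (1968). Its equality case is the zero-bias transformation of Goldstein and Reinert (1997). The rate in Theorem 2 parallels the squared radius $\sqrt{\log d}$ that Wei et al. (2019) obtained for testing against the monotone cone in $\mathbb R^d$, and our lower bound similarly averages over sparse sets of scales. Scores can also be adapted by estimating a density, as in Cattaneo et al. (2012), but the resulting tests depend on the scale of the outcome. Lei (2024) uses ranks among compliers for a different purpose, namely to define an interpretable estimand.

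Section 2 sets up the model and the efficiency criterion. Section 3 contains the bounds for the Anderson–Darling test and for general ITT rank tests. Section 4 constructs the new test, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Materials, which follow the references.

## 2 Framework and Review

### 2.1 Assumptions and Identification

We observe $n$ independent copies of $(Z,D,Y)$, where $Z$ is a binary instrument, $D$ is the binary treatment received, and $Y$ is a real outcome. Let $S\in\{co,nt,at\}$ denote the unobserved compliance class.

**Assumption 1.**

(a) $Z$ is independent of $S$ and of the potential outcomes, and $\mathbb P(Z=1)=\pi\in(0,1)$.

(b) $D=Z$ for compliers, $D=0$ for never-takers and $D=1$ for always-takers. Their proportions $\phi\in(0,1)$, $\phi_{nt}$ and $\phi_{at}$ sum to one.

(c) The instrument acts only through the treatment, so that $Y=Y(D)$.

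The null hypothesis $H_0$ states that $Y(0)$ and $Y(1)$ have the same distribution among compliers. It implies that $Y$ is independent of $Z$. We study power against additive effects: untreated compliers have outcome distribution $F_{co}$, and treated compliers have $F_{co}(\cdot-\delta)$ with $\delta>0$. The other two classes have outcome distributions $F_{nt}$ and $F_{at}$. We call $P=(F_{co},F_{nt},F_{at})$ a *population*.

**Assumption 2.** The three distributions have densities and finite variances. The density $f$ of $F_{co}$ is absolutely continuous, and $\int f'^2/f<\infty$.

Throughout, $\pi$ and the class proportions are fixed as $n\to\infty$, and $\mathcal P$ is the set of populations satisfying Assumption 2. Let $H=\phi F_{co}+\phi_{nt}F_{nt}+\phi_{at}F_{at}$, with density $h$ and variance $\sigma^2$. The *complier rank distribution* is $C(u)=\mathbb P(H(Y)\le u\mid S=co)$, computed at $\delta=0$. As in Abadie (2002), it is identified by

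$$
\phi\,C(u)=\mathbb P(D=1,H(Y)\le u\mid Z=1)-\mathbb P(D=1,H(Y)\le u\mid Z=0).\tag{1}
$$

### 2.2 Rank Tests and Pitman Efficiency

Let $R_i$ be the rank of $Y_i$. A *rank test* is a possibly randomized function of $(Z_i,D_i,R_i)_{i\le n}$. An *ITT rank test* is one that depends only on $(Z_i,R_i)_{i\le n}$. Fix a level $\alpha$ and a target power $\beta$, with $0<\alpha<\beta<1$. A sequence of tests $\psi=(\psi_n)$ is *valid* if $\limsup_n\sup_{P\in\mathcal P}\mathbb E\psi_n\le\alpha$ when $\delta=0$.

Write $P_{n,m}$ for the law of the sample under the effect

$$
\delta_n=\frac{m\sigma}{\phi\sqrt{n\pi(1-\pi)}},\qquad m\ge0.
$$

The one-sided 2SLS test has limiting power $\Phi(m-z_{1-\alpha})$, where $z_p=\Phi^{-1}(p)$. It therefore reaches power $\beta$ at $m_*=z_{1-\alpha}+z_\beta$.

**Definition 1.** Let $m(\psi,P)$ be the infimum of those $m_0>0$ such that $\liminf_n\mathbb E_{P_{n,m}}\psi_n\ge\beta$ for all $m\ge m_0$. The *efficiency* of $\psi$ relative to 2SLS and its *worst-case efficiency* are

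$$
e(\psi,P)=\frac{m_*^2}{m(\psi,P)^2},\qquad \underline e(\psi)=\inf_{P\in\mathcal P}e(\psi,P).
$$

For $J\in L^2(0,1)$ with $\int J=0$, define the linear rank statistic

$$
X_n(J)=\frac{1}{\sqrt{n\pi(1-\pi)}}\sum_{i=1}^nZ_i\,a_{R_i},\qquad a_r=n\int_{(r-1)/n}^{r/n}J(u)\,du.
$$

A *score function* is a nondecreasing such $J$ with $\int J^2=1$. The test $\psi^J$ rejects when $X_n(J)>z_{1-\alpha}$.

The two-sample Anderson–Darling statistic is

$$
T_{AD}=\frac{n_0n_1}{n}\int_{\{\bar H<1\}}\frac{(\bar F_0-\bar F_1)^2}{\bar H(1-\bar H)}\,d\bar H.
$$

Here $n_z$ and $\bar F_z$ are the size and empirical distribution function of arm $z$, and $\bar H$ is the pooled empirical distribution function. Put $v(u)=u(1-u)$. Under $H_0$, $T_{AD}$ converges in law to $A^2=\int_0^1B^2/v$, where $B$ is a Brownian bridge (Pettitt, 1976). Let $q_p$ be the $p$-quantile of $A^2$, and let $\psi^{AD}$ reject when $T_{AD}>q_{1-\alpha}$.

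## 3 Limits on Intention-to-Treat Rank Tests

### 3.1 The Anderson–Darling Limit of the BLRT

**Theorem 1.** *Under Assumptions 1 and 2, as $\phi\to0$,*

$$
\underline e(\psi^{AD})=\{1+o(1)\}\,\frac{2m_*^2}{q_{1-\alpha}-q_{1-\beta}}\cdot\frac{\phi}{\log(1/\phi)}.
$$

*Proof.* See Section B of the Supplementary Materials. ∎

The factor $\phi$ arises because the statistic averages over all thresholds, while the arms may differ only at the fraction $\phi$ of thresholds occupied by compliers. The logarithm arises when those compliers are spread evenly on the logit scale of ranks. A comparison with the two-sided 2SLS test would change only the constant $m_*$.

**Remark 1.** By contiguity, statistics that differ by $o_P(1)$ under $H_0$ have the same local limits. Theorems 2 and 3 of Lee et al. (2016) state such an equivalence between each version of the BLRT and $T_{AD}$, with a fixed fraction $\kappa$ of ranks trimmed from each end. The unfavorable populations that we construct meet their regularity conditions, since every class density is bounded away from zero and infinity on compact sets. Theorem 1 treats $\kappa=0$. If $\kappa>\phi$, the trimmed test has worst-case efficiency zero; see Section B.3.

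### 3.2 General Intention-to-Treat Rank Tests

One might hope to recover the classical guarantee by returning to Wilcoxon or normal scores. For small $\phi$ this makes the worst case worse.

**Proposition 1.** *Under Assumptions 1 and 2, if $\phi\le1/6$, every score function $J$ satisfies $\underline e(\psi^J)\le576\,\phi^2$.*

*Proof.* See Section B.3. ∎

Nonlinear tests can do much better, but they too face a barrier.

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $0<c_1<c_2<\infty$, depending only on $(\alpha,\beta,\pi)$, such that for all $\phi\le1/16$,*

$$
\frac{c_1}{\sqrt{\log(1/\phi)}}\le\sup_\psi\,\underline e(\psi)\le\frac{c_2}{\sqrt{\log(1/\phi)}}.
$$

*The supremum is over valid ITT rank tests, which may depend on the class proportions.*

*Proof.* See Section C. ∎

The upper bound covers the Kolmogorov–Smirnov test of Abadie (2002). It also covers the simple BLRT, validly calibrated, with any rank-based choice of knots. The rate is attained by combining chi-squared tests on partitions of the ranks that become finer toward the tails.

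## 4 A Rank Test That Uses Compliance Information

### 4.1 Constructing Scores from the Complier Rank Distribution

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Let $\mathcal W$ be the set of nonnegative absolutely continuous functions $w$ on $[0,1]$ with $w(0)=w(1)=0$ and $\|w'\|<\infty$. Our scores come from the equation $-ww''=C'$, in the weak form

$$
\langle w',g'\rangle=\int\frac gw\,dC\qquad\text{for all }g\in\mathcal W.\tag{2}
$$

This form does not require $C$ to have a density.

**Proposition 2.** *Let $C$ be a distribution on $(0,1)$ with $\int|\log v|\,dC<\infty$. Equation (2) has a unique solution $w_C\in\mathcal W$ that is positive on $(0,1)$. It is concave, and $J_C=-w_C'$ is a score function. For any two such distributions,*

$$
\|J_C-J_{\tilde C}\|^2\le\int_0^1\frac{|C(u)-\tilde C(u)|}{u(1-u)}\,du.\tag{3}
$$

*Proof.* See Section A.4. ∎

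If the compliers are representative of the population, then $C$ is uniform and $J_C=\Phi^{-1}$. If $C$ is $\mathrm{Beta}(2,2)$, then $J_C$ is the Wilcoxon score. If $C$ is a point mass at $1/2$, we obtain the median test.

**Theorem 3.** *Under Assumptions 1 and 2, let $P$ have complier rank distribution $C$.*

*(a) The test with scores $J_C$ satisfies*

$$
e(\psi^{J_C},P)=\sigma^2\left(\int_{\{f>0\}}\frac{f(y)^2}{w_C(H(y))}\,dy\right)^2\ge1.
$$

*Equality holds if and only if, with $Y\sim H$,*

$$
f(y)=\sigma^{-2}\,\mathbb E\big[(Y-\mathbb EY)\mathbf 1\{Y>y\}\big]\quad\text{for all }y.\tag{4}
$$

*(b) Suppose the density of $C$ is bounded away from zero. For every score function $J\ne J_C$, there is a population in $\mathcal P$ with the same $C$ at which $\psi^J$ has efficiency less than one.*

*Proof.* See Section D. ∎

Condition (4) says that, after centering at the mean of $H$, the complier distribution is the zero-bias transform of $H$. When $F_{co}=H$ this characterizes the normal law, which is the classical equality case. By part (b), normal scores keep their guarantee for such a $C$ only when $C$ is uniform.

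### 4.2 The Complier Scores Test

Inequality (3) shows that estimating the scores requires no density estimation. It is enough to estimate $C$ by a proper distribution function, which we do on a vanishing fraction of the sample.

**Algorithm 1** (Complier scores test $\psi^{CS}$). Choose $k=k_n$ with $k\to\infty$ and $k/n\to0$. Break any ties at random.

*(Estimation step)* Rank the first $k$ subjects among themselves. Let $G_z(u)$ be the fraction of those in arm $z$ who have $D=1$ and rank at most $(k+1)u$. Set

$$
\hat C(u)=\min\left\{1,\ \max_{0\le t\le u}\frac{G_1(t)-G_0(t)}{G_1(1)-G_0(1)}\right\}.
$$

If an arm is empty or the denominator is not positive, take $\hat C$ to be uniform on $\{i/(k+1):1\le i\le k\}$.

*(Score step)* Let $p_i$ be the mass of $\hat C$ at $i/(k+1)$. Find the positive solution of

$$
(k+1)(2w_i-w_{i-1}-w_{i+1})=p_i/w_i\quad(1\le i\le k),\qquad w_0=w_{k+1}=0.
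$$

Its linear interpolant is $w_{\hat C}$. Put $\hat J=-w_{\hat C}'$.

*(Testing step)* Rank the remaining $N=n-k$ subjects among themselves. Reject if the one-sided permutation $p$-value of $X_N(\hat J)$, obtained by permuting their instruments, is at most $\alpha$.

The score step is a strictly convex minimization with a tridiagonal Hessian. The test requires no knowledge of $\pi$ or of the class proportions.

**Theorem 4.** *Suppose Assumption 1 holds.*

*(a) Under $H_0$, the test $\psi^{CS}$ rejects with probability at most $\alpha$, for every $n$, all outcome distributions and every strength of the instrument.*

*(b) For every $P\in\mathcal P$, we have $e(\psi^{CS},P)=e(\psi^{J_C},P)\ge1$.*

*(c) Every valid test $\psi$, whether or not it is a rank test, has $\underline e(\psi)\le1$.*

*Proof.* See Section E. ∎

The test is unchanged by increasing transformations of the outcome. Hence, if the effect is additive on some unknown scale on which Assumption 2 holds, the test is at least as efficient as 2SLS applied on that scale.

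**Remark 2.** The consistency of the Anderson–Darling test against all fixed alternatives with continuous outcomes can be retained. Run $\psi^{CS}$ at level $\alpha(1-n^{-1/2})$, and reject also when $T_{AD}\ge\sqrt n/\alpha$. The null mean of $T_{AD}$ is one, so Markov's inequality preserves the level. By contiguity the local power is unchanged, while under a fixed alternative $T_{AD}$ grows linearly in $n$.

## 5 Discussion

Under noncompliance, the scores that guarantee efficiency one depend on where the compliers lie among the ranks. The treatment received reveals this through (1), and Theorem 2 measures the unavoidable cost of not knowing it. The results support the premise of Lee et al. (2016) that rank tests should use compliance information, and they show that the gain can be of first order.

The efficiency statements concern one-sided additive alternatives. The limit in $n$ is taken first, with the population and $\phi$ fixed. The unfavorable populations are irregular, and we make no claim about typical losses or finite-sample power. In particular, when $n\phi^2$ stays bounded, Theorem 4(a) still holds but we give no efficiency guarantee. The sharp constant in Theorem 2 remains open.

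---

# Supplementary Materials

## A Preliminaries

We write $U=H(Y)$, $L=\log(1/\phi)$ and $\|x\|_v^2=\int_0^1x^2/v$. When $\delta=0$, the variable $U$ is uniform and independent of $Z$.

### A.1 The rank scale

**Lemma A1.** *Let $P\in\mathcal P$.*

*(a) $C$ has a density $c\le1/\phi$.*

*(b) There is a function $g\in\mathcal W$ with $f=g\circ H$, and $g'(U)=(f'/h)(Y)$ almost surely when $Y\sim H$.*

*(c) For every $w\in\mathcal W$ and $Y\sim H$, we have $\int w(H(y))\,dy=\operatorname{Cov}(Y,-w'(U))\le\sigma\|w'\|$.*

*Proof.* Part (a) follows from $\phi f\le h$ and the uniformity of $U$.

For (b), set $g(u)=\int_0^u(f'/h)(H^{-1}(t))\,dt$. Then

$$
\|g'\|^2=\int_{\{h>0\}}\frac{f'^2}{h}\le\frac1\phi\int\frac{f'^2}{f}<\infty.
$$

The derivative $f'$ is integrable, and it vanishes almost everywhere on $\{f=0\}\supseteq\{h=0\}$. Hence $g(H(y))=\int_{-\infty}^yf'=f(y)$. This also gives $g\ge0$ and $g(1)=0$.

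For (c), since $\mathbb Ew'(U)=0$,

$$
w(H(y))=\mathbb E\big[-w'(U)\,(\mathbf 1\{Y>y\}-\mathbf 1\{0>y\})\big].
$$

Integrate over $y$ by Fubini's theorem and apply the Cauchy–Schwarz inequality. ∎

From now on, the symbols $g$ and $c$ attached to a population denote the functions in this lemma.

### A.2 Local limits

**Lemma A2.** *Fix $P\in\mathcal P$ and $m\ge0$. The laws $P_{n,m}$ are contiguous to $P_{n,0}$, and the following hold.*

*(a) Under $P_{n,m}$, any finitely many statistics $X_n(J)$ are asymptotically jointly normal, with means $m\sigma\langle J,-g'\rangle$ and covariances $\langle J,\tilde J\rangle$. Under $P_{n,0}$, $\mathbb EX_n(J)^2\le\|J\|^2$.*

*(b) Under $P_{n,m}$, $T_{AD}$ converges in law to $\|B+m\sigma g\|_v^2$.*

*(c) Under $P_{n,0}$, the likelihood ratio $\Lambda_n$ of $(Z_i,U_i)_{i\le n}$ satisfies*

$$
\log\Lambda_n=-\frac{m\sigma}{\sqrt{n\pi(1-\pi)}}\sum_{i=1}^nZ_ig'(U_i)-\frac{m^2\sigma^2\|g'\|^2}{2(1-\pi)}+o_P(1).
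$$

*Proof.* A location family with finite Fisher information is differentiable in quadratic mean (Lehmann and Romano, 2005, Section 12.2). So is the law of $(Z,S,Y)$ at $\delta=0$, with score

$$
\dot\ell=-\mathbf 1\{Z=1,S=co\}\,(f'/f)(Y).
$$

This gives local asymptotic normality and contiguity. Differentiability in quadratic mean passes to any function of the data, with the conditional expectation of $\dot\ell$ as the new score (van der Vaart, 1998, Lemma 25.34). For $(Z,U)$ that score is $-\phi Zg'(U)$, which proves (c).

Since $\sum_ra_r=0$, we may replace $Z_i$ by $Z_i-\pi$ in $X_n(J)$. Under $P_{n,0}$ this gives $\mathbb EX_n(J)^2=n^{-1}\sum_ra_r^2\le\|J\|^2$. Moreover $\mathbb E\{a_{R_1}-J(U_1)\}^2\to0$. This is immediate when $J$ is continuous on $[0,1]$, and follows in general by $L^2$ approximation. Therefore

$$
X_n(J)=\frac1{\sqrt{n\pi(1-\pi)}}\sum_i(Z_i-\pi)J(U_i)+o_P(1).
$$

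The covariance of $(Z-\pi)J(U)$ with $\dot\ell$ is $\pi(1-\pi)\phi\langle J,-g'\rangle$. Le Cam's third lemma now proves (a).

Taking $J=\mathbf 1_{(u,1)}-(1-u)$ in (a) identifies the limit of the two-sample rank process as $B+m\sigma g$. Tightness of this process and negligibility of the tails of the integral hold under $P_{n,0}$ (Pettitt, 1976). Both carry over by contiguity, which proves (b). ∎

In particular, every score function satisfies

$$
e(\psi^J,P)=\big(\sigma\langle J,-g'\rangle\big)_+^2.\tag{5}
$$

### A.3 Constructing populations

For $q\ge0$, let $\Sigma(q)$ be the standard deviation of $\int_{1/2}^Uq$, with $U$ uniform. Then

$$
\Sigma(q)^2=\iint(u\wedge t-ut)\,q(u)q(t)\,du\,dt.
$$

The functional $\Sigma$ is monotone and subadditive. Also $\Sigma(1/v)<2$, this being the standard deviation of the logistic law.

**Lemma A3.** *Let $g\in\mathcal W$ be positive on $(0,1)$. Let $c$ be a probability density with $\varepsilon\le c\le1/\phi$ for some $\varepsilon>0$, and suppose $\Sigma(c/g)<\infty$. Then some $P\in\mathcal P$ has these $g$ and $c$, and has $\sigma=\Sigma(c/g)$.*

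*If also $g$ is Lipschitz and $\sup c<1/\phi$, its class densities are bounded away from zero and infinity on compact subsets of $\mathbb R$.*

*Proof.* Let $H$ have quantile function $Q(u)=\int_{1/2}^uc/g$. Its density is $h=(g/c)\circ H$ and its standard deviation is $\Sigma(c/g)$. Put

$$
f=g\circ H=(c\circ H)\,h,\qquad f_{nt}=f_{at}=\frac{h-\phi f}{1-\phi}.
$$

These are probability densities bounded by multiples of $h$, and their mixture is $h$. The function $f$ is absolutely continuous, and $\int f'^2/f=\int g'^2/c<\infty$.

If $g$ is Lipschitz, then $c/g$ is at least a positive multiple of $1/v$, so $Q$ maps onto $\mathbb R$. The last claim then follows from the displayed formulas. ∎

Define

$$
\rho(u,t)=\frac{u\wedge t-ut}{\sqrt{v(u)v(t)}}=\exp\left(-\tfrac12|\operatorname{logit}u-\operatorname{logit}t|\right).
$$

Let $E\subset(0,1)$ be a finite union of closed intervals of total length $\phi$. Let $\bar\rho(E)\le1$ be the average of $\rho$ over $E\times E$. Then

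$$
\Sigma\left(\frac{\mathbf 1_E}{\phi\sqrt v}\right)^2=\bar\rho(E).\tag{6}
$$

For small $\eta>0$ put $\chi(u)=\{1-\operatorname{dist}(u,E)/\eta\}_+$. Let $P_{E,\eta}$ be the population given by Lemma A3 with

$$
g=\chi\sqrt v+\eta v,\qquad c=(1-\eta^2)\mathbf 1_E/\phi+\eta^2.
$$

Since $c/g\le\mathbf 1_E/(\phi\sqrt v)+\eta/v$, this population satisfies

$$
\sigma\le\sqrt{\bar\rho(E)}+2\eta.\tag{7}
$$

### A.4 Proof of Proposition 2

*Existence.* Consider $\Psi(w)=\frac12\|w'\|^2-\int\log w\,dC$ on $\mathcal W$. It is finite at $v$. Since $w\le\|w'\|$, we have $\Psi(w)\ge\frac12\|w'\|^2-\log\|w'\|$. A minimizing sequence therefore has a subsequence that converges uniformly, with weakly convergent derivatives. By weak lower semicontinuity of the norm and Fatou's lemma, the limit $w$ is a minimizer.

For $g\in\mathcal W$, let $t\downarrow0$ in $\{\Psi(w+tg)-\Psi(w)\}/t\ge0$. Monotone convergence gives

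$$
\langle w',g'\rangle\ge\int\frac gw\,dC\ge0.
$$

Hence $w$ is concave. Being nonzero, it is positive on $(0,1)$.

If $g$ has compact support in $(0,1)$, small negative $t$ are also allowed, and (2) follows. For general $g$, apply this to $(g-\varepsilon)_+$ and let $\varepsilon\downarrow0$.

Any positive solution of (2) is concave for the same reason, and taking $g=w$ shows that $\|w'\|=1$. So $J=-w'$ is a score function, with $dJ=dC/w$.

*Stability and uniqueness.* Let $w$ and $\tilde w$ solve (2) for $C$ and $\tilde C$, and put $r=\tilde w/w$. Then $\langle w',\tilde w'\rangle=\int r\,dC=\int r^{-1}\,d\tilde C$. Using $1-x\le-\log x$,

$$
\|w'-\tilde w'\|^2=\int(1-r)\,dC+\int(1-r^{-1})\,d\tilde C\le\int\log r\,d(\tilde C-C).
$$

Concavity gives

$$
-\frac1{1-u}\le\frac{w'(u)}{w(u)}\le\frac1u,\tag{8}
$$

and likewise for $\tilde w$. Thus $|(\log r)'|\le1/v$, and $\log r$ is integrable under both distributions. By Fubini's theorem, $\int\log r\,d(\tilde C-C)=\int(C-\tilde C)(\log r)'\,du$. This proves (3). Taking $\tilde C=C$ gives uniqueness. ∎

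## B Proofs of Theorem 1 and Proposition 1

Put $\lambda=q_{1-\alpha}-q_{1-\beta}$. The distribution function of $A^2$ is continuous and strictly increasing on $(0,\infty)$. Hence $\mathbb P(A^2+\lambda'>q_{1-\alpha})-\beta$ has the same sign as $\lambda'-\lambda$.

### B.1 A population with low efficiency

Suppose $L>2$. For an integer $K$, define $u_0,\dots,u_K$ by $\operatorname{logit}u_j=-L+2Lj/K$, and let

$$
E=\bigcup_{j=0}^{K-1}[u_j,\,u_j+\phi/K].
$$

On $[u_0,u_K]$ we have $v\ge\phi/4$. So $u_{j+1}-u_j\ge\phi L/(2K)>\phi/K$, and the intervals are disjoint.

As $K\to\infty$, the logit of a uniform point of $E$ converges in law to the uniform distribution on $[-L,L]$. Consequently

$$
\bar\rho(E)\to\frac1{4L^2}\int_{-L}^L\!\int_{-L}^Le^{-|x-y|/2}\,dx\,dy<\frac2L.
$$

Fix $K$ with $\bar\rho(E)<2/L$. By (7), for $\eta$ small enough the population $P_{E,\eta}$ satisfies

$$
\sigma^2\le2/L,\qquad\|g\|_v^2\le\phi(1+\phi),\qquad\int g/\sqrt v\le2\phi.
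$$

Fix $0<\lambda'<\lambda$. Take $m^2=\lambda'L/(2\phi)$ and $\Delta=m\sigma g$. Then $\|\Delta\|_v^2\le\lambda'(1+\phi)$. The centered variable $\int B\Delta/v$ has standard deviation at most $\int\Delta/\sqrt v\le2\sqrt{\lambda'\phi}$.

Expanding the square in Lemma A2(b), the limiting power is at most $\mathbb P(A^2+\lambda'>q_{1-\alpha})+o(1)$ as $\phi\to0$. This is less than $\beta$ for small $\phi$. Therefore $\underline e(\psi^{AD})\le2m_*^2\phi/(\lambda'L)$ for all small $\phi$.

### B.2 No population is worse

Let $P\in\mathcal P$ be arbitrary. Put $a=\phi/L$ and $I=\{y:a\le H(y)\le1-a\}$. By Lemma A1(a), $\int_If\ge1-2/L$.

Let $w\in\mathcal W$ equal $\sqrt v$ on $[a,1-a]$ and be linear on the two remaining intervals. Then $\|w'\|^2\le2+\frac12\log(1/a)$. Hölder's inequality and Lemma A1(c) give

$$
\left(\int_If\right)^3\le\left(\int_I\frac{f^3}{v(H)}\right)\left(\int_I\sqrt{v(H)}\right)^2\le\sigma^2\|w'\|^2\int_0^1\frac{g^2}{v}\,c.
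$$

Let $E$ be a measurable set of measure $\phi$ on which $g^2/v$ takes its largest values. Since $0\le\phi c\le1$ and $\int\phi c=\phi$, we have $\int_Eg^2/v\ge\phi\int(g^2/v)\,c$. Hence

$$
\sigma^2\|g\mathbf 1_E\|_v^2\ge\frac{\phi\,(1-2/L)^3}{2+\frac12\log(L/\phi)}=\{1+o(1)\}\frac{2\phi}L,
$$

where the $o(1)$ does not depend on $P$.

Fix $\lambda'>\lambda$, and take any $m$ with $m^2\ge\lambda'L/(2\phi)$. Then $\Delta=m\sigma g$ satisfies $\|\Delta\mathbf 1_E\|_v^2\ge\lambda'-o(1)$. Also

$$
\|B+\Delta\|_v^2\ge\big(\|\Delta\mathbf 1_E\|_v-\|B\mathbf 1_E\|_v\big)_+^2+\|(B+\Delta)\mathbf 1_{E^c}\|_v^2.
$$

Shifting a centered Gaussian law cannot increase the probability of a symmetric convex set (Anderson, 1955). So the last term is stochastically at least $\|B\mathbf 1_{E^c}\|_v^2=A^2-\|B\mathbf 1_E\|_v^2$. Finally, $\mathbb E\|B\mathbf 1_E\|_v^2=\phi\to0$.

It follows that the limiting power is at least $\mathbb P(A^2+\lambda'>q_{1-\alpha})-o(1)$, uniformly in $P$ and in these $m$. This exceeds $\beta$ for small $\phi$, so $\underline e(\psi^{AD})\ge2m_*^2\phi/(\lambda'L)$. Letting $\lambda'\to\lambda$ here and in Section B.1 proves Theorem 1. ∎

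### B.3 Trimming and fixed scores

For Remark 1, let $\phi<\kappa$ and take an interval $E\subset(0,\kappa)$ of length $\phi$. Under $P_{E,\eta}$ with $\eta$ small, the drift on $[\kappa,1-\kappa]$ is $m\sigma\eta v$, and $\sigma\le1+2\eta$. For every $m$, the limiting power of the trimmed test therefore tends to its limiting size as $\eta\to0$. So its worst-case efficiency is zero.

*Proof of Proposition 1.* Monotonicity and $\|J\|=1$ imply $|J|\le2$ on $[1/4,3/4]$. This interval contains $\lfloor1/(6\phi)\rfloor\ge1/(12\phi)$ disjoint open intervals of length $3\phi$. One of them has $dJ$-measure at most $48\phi$. Let $E$ be its closed middle third.

For $P_{E,\eta}$ with $\eta<\phi$,

$$
\langle J,-g'\rangle=\int\chi\sqrt v\,dJ+\eta\langle J,-v'\rangle\le24\phi+\eta.
$$

Apply (5) and (7), and let $\eta\to0$. ∎

## C Proof of Theorem 2

### C.1 The bound for every ITT rank test

*The populations.* Let $s=\lfloor\sqrt{L/\log16}\rfloor\ge1$. For $1\le j\le2s^2$, put $u_j=4^{-j}\ge\phi$ and

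$$
t_j(u)=\frac{u\wedge u_j-uu_j}{\sqrt{v(u_j)}}=\sqrt{v(u)}\,\rho(u,u_j).
$$

These functions satisfy $0\le\langle t_i',t_j'\rangle=\rho(u_i,u_j)\le2^{-|i-j|}$.

For $1\le r\le s$, let $\mathcal G_r=\{2s(r-1)+1,\dots,2s(r-1)+s\}$. Indices in different groups differ by at least $s+1$. For $\mathbf j=(j_1,\dots,j_s)\in\prod_r\mathcal G_r$ and any $i\in\mathcal G_r$, it follows that

$$
\sum_{r'\ne r}2^{-|i-j_{r'}|}\le2^{1-s}.\tag{9}
$$

Define

$$
g_{\mathbf j}=\frac1{\sqrt s}\sum_{r=1}^st_{j_r},\qquad E_{\mathbf j}=\bigcup_{r=1}^s[u_{j_r},\,u_{j_r}+\phi/s].
$$

The $r$th interval lies in $[u_{j_r},2u_{j_r}]$, where $\rho(u,u_{j_r})^2\ge1/3$. Thus $g_{\mathbf j}\ge\sqrt{v/(3s)}$ on $E_{\mathbf j}$.

For points in the $r$th and $r'$th intervals, $\rho\le\sqrt2\cdot2^{-|j_r-j_{r'}|}$. By (9), $\bar\rho(E_{\mathbf j})\le(1+\sqrt2)/s$. Then (6) gives

$$
\Sigma\left(\frac{\mathbf 1_{E_{\mathbf j}}}{\phi\,g_{\mathbf j}}\right)^2\le3(1+\sqrt2)<9.
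$$

Also $\Sigma(1/g_{\mathbf j})<\infty$, because $g_{\mathbf j}$ is at least a positive multiple of $v$. Apply Lemma A3 to $g_{\mathbf j}$ and $c=(1-\eta)\mathbf 1_{E_{\mathbf j}}/\phi+\eta$, with $\eta$ small. We obtain a population $P_{\mathbf j}$ with $\sigma_{\mathbf j}\le3$ and strictly increasing $H$.

*The mixture.* For each of these populations, the ranks of the $Y_i$ are the ranks of the $U_i$. An ITT rank test is therefore a single function of $(Z_i,U_i)_{i\le n}$. When $\delta=0$, the law of these variables does not depend on $\mathbf j$. Write $\mathbb E_0$ for expectation under this law.

Fix $m$, and let $\bar\Lambda_n$ be the average over $\mathbf j$ of the likelihood ratios in Lemma A2(c). Since $\mathbb E_0\bar\Lambda_n=1$, the average power satisfies

$$
\mathbb E_0\psi_n\bar\Lambda_n\le\mathbb E_0\psi_n+\mathbb E_0(1-\bar\Lambda_n)_+.\tag{10}
$$

By Lemma A2(c), $\bar\Lambda_n$ converges in law to the average $\bar\Lambda$ of the variables $\exp(\xi_{\mathbf j}-\frac12\operatorname{Var}\xi_{\mathbf j})$. Here the $\xi_{\mathbf j}$ are centered and jointly normal. With $b=9m^2/\{(1-\pi)s\}$, their covariances satisfy

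$$
\operatorname{Cov}(\xi_{\mathbf i},\xi_{\mathbf j})=\frac{m^2\sigma_{\mathbf i}\sigma_{\mathbf j}\langle g_{\mathbf i}',g_{\mathbf j}'\rangle}{1-\pi}\le b\left(1+\sum_{r=1}^s2^{-|i_r-j_r|}\right),
$$

by (9) and the inequality $s2^{1-s}\le1$.

Draw $\mathbf i$ and $\mathbf j$ independently and uniformly. The summands $2^{-|i_r-j_r|}$ are independent, lie in $[0,1]$, and have mean at most $3/s$. Since $e^{bx}\le1+(e^b-1)x$ on $[0,1]$,

$$
\mathbb E\bar\Lambda^2\le e^b\{1+3(e^b-1)/s\}^s\le\exp\{b+3(e^b-1)\}.
$$

Choose $b_0>0$, depending only on $\beta-\alpha$, so that the right side is at most $1+(\beta-\alpha)^2/4$ when $b=b_0$. Take $m^2=b_0(1-\pi)s/9$. Then $\mathbb E(1-\bar\Lambda)_+\le(\beta-\alpha)/2$.

The function $(1-x)_+$ is bounded and continuous on $[0,\infty)$. So, by (10), the limit superior of the average power of a valid test is less than $\beta$. Hence some $\mathbf j$ has $m(\psi,P_{\mathbf j})\ge m$, and

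$$
\underline e(\psi)\le\frac{9m_*^2}{b_0(1-\pi)s}\le\frac{c_2}{\sqrt L}.
$$

### C.2 A test attaining the rate

*The test.* Let $K=\lceil\log_2(2/\phi)\rceil$ and $a=2^{-K-1}\le\phi/4$. Divide $[a,1-a]$ into $2K$ blocks, namely $[2^{-i-1},2^{-i}]$ for $1\le i\le K$ and their reflections about $1/2$.

For $\ell\ge0$, cut each block into $2^\ell$ equal cells and add the two end cells $[0,a]$ and $[1-a,1]$. Let $\Pi_\ell$ be the orthogonal projection onto functions that are constant on these cells.

For each $\ell\le n$, compute the permutation $p$-value of Pearson's statistic for the table of $Z_i$ against the cell containing $R_i/(n+1)$. Reject if one of these $p$-values is at most $\alpha_\ell=\alpha/\{(\ell+1)(\ell+2)\}$. Since $\sum_\ell\alpha_\ell=\alpha$, this ITT rank test is valid.

By Lemma A2(a), the $\ell$th statistic is asymptotically noncentral chi-squared, with $d_\ell\le3K2^\ell$ degrees of freedom and noncentrality

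$$
\lambda_\ell=m^2\sigma^2\|\Pi_\ell g'\|^2.
$$

This limit has mean $d_\ell+\lambda_\ell$ and variance $2d_\ell+4\lambda_\ell$. By Chebyshev's inequality, the limiting critical value is at most $d_\ell+\sqrt{2d_\ell/\alpha_\ell}$. A second application shows that the limiting power is at least $\beta$ whenever

$$
\lambda_\ell\ge M(\ell+1)\sqrt{K2^\ell}\quad\text{for some }\ell,\tag{11}
$$

where $M$ depends only on $(\alpha,\beta)$. It remains to show that (11) holds once $m$ exceeds a multiple of $K^{1/4}$.

*A monotone direction carrying the signal.* Let $p=C([a,1-a])\ge1/2$, and let $C_a$ be $C$ conditioned on $[a,1-a]$. Put $w=w_{C_a}$, $J=-w'$ and $I=\{y:a\le H(y)\le1-a\}$. By (2), the Cauchy–Schwarz inequality and Lemma A1(c),

$$
\langle J,-g'\rangle=\frac1p\int_I\frac{f^2}{w(H)}\ge\frac{p}{\int w(H)}\ge\frac1{2\sigma}.\tag{12}
$$

*Approximating this direction.* Since $dJ=dC_a/w$, the function $J$ is continuous, and it is constant on the end cells. Consider a block $V=[b,2b]\subset(0,1/2]$, and let $\omega_V$ be the increase of $J$ on $V$.

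By (8), $|w'(u)|\le w(u)/u$ on $V$. This gives $\max_Vw\le2\min_Vw$ and $\omega_V\le2\max_Vw/b$. Also $\omega_V\le C_a(V)/\min_Vw$. Multiplying the two bounds on $\omega_V$ yields

$$
|V|\,\omega_V^2\le4C_a(V).
$$

The same holds for the reflected blocks. The increases of $J$ over the cells of a block sum to $\omega_V$, so

$$
\|J-\Pi_\ell J\|^2\le2^{-\ell}\sum_V|V|\,\omega_V^2\le4\cdot2^{-\ell}.
$$

With $\Pi_{-1}=0$, it follows that $\|(\Pi_\ell-\Pi_{\ell-1})J\|\le3\cdot2^{-\ell/2}$ for all $\ell\ge0$.

*Conclusion.* Expanding $J$ in (12) gives

$$
\frac m2\le m\sigma\sum_{\ell\ge0}\big\langle(\Pi_\ell-\Pi_{\ell-1})J,\,-\Pi_\ell g'\big\rangle\le3\sum_{\ell\ge0}2^{-\ell/2}\sqrt{\lambda_\ell}.
$$

If (11) fails, then

$$
m\le6\sqrt M\,K^{1/4}\sum_{\ell\ge0}\sqrt{\ell+1}\,2^{-\ell/4}.
$$

The series converges. Hence $m(\psi,P)^2$ is at most a constant times $\sqrt K$, uniformly in $P$. Since $K$ is at most a constant times $L$, we obtain $\underline e(\psi)\ge c_1/\sqrt L$. ∎

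## D Proof of Theorem 3

(a) The density of $C$ is bounded, so Proposition 2 applies. Write $w=w_C$. By (2), the Cauchy–Schwarz inequality and Lemma A1(c),

$$
\langle J_C,-g'\rangle=\int\frac gw\,dC=\int_{\{f>0\}}\frac{f^2}{w(H)}\ge\frac{(\int f)^2}{\int w(H)}=\frac1{\operatorname{Cov}(Y,J_C(U))}\ge\frac1\sigma.
$$

Together with (5), this proves the formula and the bound.

Suppose equality holds. The first inequality forces $f$ to be proportional to $w\circ H$. The second forces $J_C(U)=(Y-\mathbb EY)/\sigma$ almost surely. Since $w(H(y))=\mathbb E[J_C(U)\mathbf 1\{Y>y\}]$, and this function then integrates to $\sigma$, we obtain (4).

Conversely, (4) gives $-g'(U)=(Y-\mathbb EY)/\sigma^2$. Then $\|g'\|=1/\sigma$, so $\sigma\langle J_C,-g'\rangle\le1$ and equality holds.

(b) Apply Lemma A3 with the density $c$ of $C$ and with $g=w_C$. Since $c/w_C=J_C'$, we have $\sigma=\Sigma(c/w_C)=\|J_C\|=1$. By (5), the efficiency of $\psi^J$ at this population is $\langle J,J_C\rangle_+^2$. This is less than one unless $J=J_C$ almost everywhere. ∎

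## E Proof of Theorem 4

(a) Condition on the first $k$ subjects, so that $\hat J$ is fixed. Under $H_0$, the remaining instruments are independent and identically distributed, and independent of the remaining outcomes. Given their sum and the ranks, all arrangements of these instruments are equally likely. The permutation $p$-value is therefore valid.

(b) We work first under $P_{n,0}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the first $k$ ranks divided by $k+1$ are uniformly within $O_P(k^{-1/2})$ of the corresponding $U_i$. The empirical versions of the functions $u\mapsto\mathbb P(D=1,U\le u\mid Z=z)$ converge uniformly at the same rate, and these functions are Lipschitz. So (1) gives

$$
\sup_u|G_1(u)-G_0(u)-\phi C(u)|=O_P(k^{-1/2}).
$$

Taking a running maximum and truncating at one cannot increase the uniform distance to $C$. Thus $\sup|\hat C-C|=O_P(k^{-1/2})$. The estimate is supported on $[1/(k+1),k/(k+1)]$, and $c\le1/\phi$. Hence (3) yields

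$$
\|\hat J-J_C\|^2\le2\log k\cdot\sup|\hat C-C|+\frac2{\phi k}=o_P(1).
$$

By Lemma A2(a), conditionally on the first $k$ subjects, the second moment of $X_N(\hat J)-X_N(J_C)$ is at most $\|\hat J-J_C\|^2$. So this difference is $o_P(1)$. By Markov's inequality, its second moment under the permutation distribution is also $o_P(1)$.

For fixed square-integrable scores, the permutation distribution of $X_N(J_C)$ converges to $N(0,1)$ whenever the fraction of subjects with $Z=1$ tends to $\pi$ (Hájek et al., 1999, Section 6.1). The critical value of $\psi^{CS}$ therefore converges in probability to $z_{1-\alpha}$.

By contiguity, the difference of the statistics and the error in the critical value remain $o_P(1)$ under $P_{n,m}$. Since $N/n\to1$, Lemma A2(a) gives the limiting power

$$
\Phi\big(m\sigma\langle J_C,-g'\rangle-z_{1-\alpha}\big).
$$

This is the limiting power of $\psi^{J_C}$, and Theorem 3(a) completes the proof.

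(c) Let all three distributions in $P$ be $N(0,1)$, so that $\sigma=1$. Compare $P_{n,m}$ with the null law whose three classes are normal with variance one and means

$$
\mu_{co}=(\pi\phi+\phi_{nt})\delta_n,\qquad\mu_{nt}=-(1-\pi)\phi\delta_n,\qquad\mu_{at}=\pi\phi\delta_n.
$$

In each cell $(Z,D)=(z,d)$ of positive probability, direct calculation shows that the mean of $Y$ under $P_{n,m}$, minus its mean under this null law, is $(z-\pi)\phi\delta_n$.

Both laws are perturbations of $P_{n,0}$ of order $n^{-1/2}$ in a family that is differentiable in quadratic mean. For either perturbation, the linear term in the log-likelihood ratio of one observation is $Y$ times the perturbed mean of its cell. The log-likelihood ratio between the two laws is therefore

$$
\phi\delta_n\sum_{i=1}^n(Z_i-\pi)Y_i+\text{constant}+o_P(1).
$$

Its limiting variance is $m^2$, and the two sequences are mutually contiguous. By the Neyman–Pearson lemma and Le Cam's third lemma, every valid test has limiting power at most $\Phi(m-z_{1-\alpha})$ under $P_{n,m}$. Hence $m(\psi,P)\ge m_*$, and $\underline e(\psi)\le1$. ∎
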